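# Group Testing with Pretenders at a Fixed Pretend Probability: An Exact Threshold and a Phase Transition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study nonadaptive testing of $n$ items with $t$ random defectives and $\tau$ random *pretenders*, each of which acts as a defective with a fixed probability $p$ in every test. Let $t\to\infty$, $t=o(n)$ and $\tau/t\to\rho>0$. We show that the number of tests needed to find all but $o(t)$ defectives has a sharp threshold. For an absolute constant $\kappa$, we determine this threshold exactly, over all test matrices, when $\kappa p\le\rho\le1/(\kappa p^2)$. In this range it is optimal to pool at random and treat the pretenders as noise. When $\rho\le p/\kappa$, or when $p$ is close enough to 1, matrices with i.i.d. entries are strictly suboptimal under every decoder.**

## I. Introduction

This paper asks when simple random choice is the best way to test a population that contains unreliable elements.

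In nonadaptive group testing, $t$ of $n$ items are defective. The rows of a binary $m\times n$ matrix specify pools, and a pool is positive if it contains a defective. A *Bernoulli design* is a matrix with i.i.d. entries. The information-theoretic study of these designs goes back to Malyutov [12]; see also [1], [3]. If $o(t)$ mistakes are allowed, they attain the optimal leading constant, both without noise and with symmetric noise [16], [17]. Thresholds for recovery without mistakes appear in [6], [7].

Mazumdar and Mohajer [13] introduced a model in which false positives come from a fixed, unknown set of $\tau$ pretenders. Using Bernoulli designs, they gave the sufficient condition $m\ge 3t\ln n/(1-e^{-\epsilon t/(t+p\tau)})$ for finding a $1-\epsilon$ fraction of the defectives, and $m\ge3t(t+p\tau)\ln n$ for finding all of them. They gave no lower bound.

A matching lower bound is difficult because the matrix shapes the noise. The decoder may learn about the pretenders, and a design may be built to help it. The model is thus an interference channel, with a growing number of users who share one codebook. We show that in an open range of parameters no design gains anything from this structure, and that in two other ranges some design does. For small $p$, we locate a change of behavior at $\tau\asymp pt$, up to absolute constants.

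The closest precedent is the noisy interference regime of Gaussian channels [2], [14], [18]. From that work we take the idea of a genie whose information is useless on a single channel use. Discrete analogues appear in [5], [11], and [15] proves a local stability result by combining a genie with a perturbation argument. In our setting the total interference need not be small, since $p\tau$ can be of order $t/p$, and the Gaussian extremal inequalities are unavailable. Our main new tool is an inequality for Poisson counts (Lemma 7), which takes their place.

### A. Problem Statement

Fix $p\in(0,1)$ and $\rho>0$. Throughout, $t\to\infty$, $t=o(n)$ and $\tau/t\to\rho$. The defectives $T$ and the pretenders $S$ are uniformly random disjoint subsets of $[n]$ of known sizes $t$ and $\tau$. The matrix $A$ may be random, but is independent of $(T,S)$. Equivalently, $T$ and $S$ are arbitrary and the columns of $A$ are permuted at random.

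Each pretender is active in each test independently with probability $p$. The outcome $Y_j$ is 1 exactly when pool $j$ contains a defective or an active pretender. The decoder sees $A$ and $Y$ and returns $\tilde T$. We use asymptotic forms of the two criteria of [13]:

(i) **Perfect recovery:** $\mathbb P[\tilde T\ne T]\to0$.

(ii) **Majority recovery:** $\mathbb P[|\tilde T\triangle T|>\epsilon t]\to0$ for every $\epsilon>0$.

Our notation is as follows.

| | |
|---|---|
| $R$ | $\ln(n/t)$ |
| $\alpha$ | $1/(1+p\rho)$ |
| $h$ | binary entropy, in nats |
| $\mathrm{TC}(G)$ | total correlation, $\sum_jH(G_j)-H(G)=\sum_jI(G_j;G_{<j})$ |
| $v(N\mid V)$ | $\operatorname{Var}\mathbb E[N\mid V]$ |
| $\lesssim$ | at most, up to an absolute constant factor |

**Remark 1** (Why the usual converse fails). *With memoryless noise, $H(Y\mid T)=\sum_jH(Y_j\mid T)$, so $I(T;Y)\le\sum_jI(T;Y_j)$. With pretenders, both statements can fail.*

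### B. Main Results

Consider one pool with $N\sim\mathrm{Poi}(a)$ defectives and, independently, $L\sim\mathrm{Poi}(\rho a)$ pretenders. Its outcome is $Y=B\vee Z$, where $B=\mathbf 1\{N\ge1\}$ and $\mathbb P[Z=0\mid L]=(1-p)^L$. With $b=p\rho a$, put

$$
\begin{aligned}
I_0(a)&=I(N;Y)=h(e^{-a-b})-e^{-a}h(e^{-b}), & C_0&=\max_{a>0}I_0(a),\\
I_1(a)&=I(N,L;Y)=h(e^{-a-b})-e^{-a}\,\mathbb E\,h((1-p)^L), & C_1&=\max_{a>0}\frac{I_1(a)}{1+\rho}.
\end{aligned}
$$

The rate $C_0$ corresponds to treating the pretenders as noise, and $C_1$ to identifying them along with the defectives.

**Theorem 1.** *For every $p$ and $\rho$ there is a constant $C\ge C_0$, given by (1) below, with the following property. For every $\eta>0$, majority recovery is possible if $m\ge(1+\eta)tR/C$, and impossible if $m\le(1-\eta)tR/C$. A Bernoulli design succeeds if $m\ge(1+\eta)tR/C_0$. If $\ln t=o(\ln n)$, these statements also hold for perfect recovery.*

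In the next two theorems $\kappa$ is a sufficiently large absolute constant. The first is our main result.

**Theorem 2.** *If $\kappa p\le\rho\le1/(\kappa p^2)$, then $C=C_0$. In this range the optimal number of tests for majority recovery is therefore*

$$(1+o(1))\,\frac{t\ln(n/t)}{\max_{a>0}\left[h(e^{-(1+p\rho)a})-e^{-a}h(e^{-p\rho a})\right]}.$$

**Theorem 3.** *For every $\eta>0$, no Bernoulli design achieves majority recovery with $m\le(1-\eta)tR/\max(C_0,C_1)$, whatever its density and decoder. On the other hand, $C>\max(C_0,C_1)$ in each of these cases:*

*(a) $C_1>C_0$, which for each $\rho$ holds when $p$ is close enough to 1;*

*(b) $\rho\le p/\kappa$.*

By Lemma 6, the threshold in Theorem 2 is $(t+p\tau)\ln(n/t)$ times a constant between $1/\ln2$ and $1/\ln^22$. Theorem 3(b) shows that the lower limit on $\rho$ in Theorem 2 has the right order.

We do not know whether the upper limit on $\rho$ is needed, and outside the range of Theorem 2 we have no single-test formula for $C$. We have not optimized $\kappa$, and our decoders use exhaustive search.

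## II. The threshold via block sampling

A *Poisson block* consists of an integer $M\ge1$ and a finite measure $\nu$ on subsets of $[M]$. Let $\mathcal T$ and $\mathcal S$ be independent Poisson processes of subsets, with intensities $\nu$ and $\rho\nu$. Let $N_j$ and $L_j$ count their points that contain $j$, and put $a_j=\mathbb EN_j$. Generate $B_j,Z_j,Y_j$ from $(N_j,L_j)$ as in Section I-B, with independent randomness for each $j$. Define

$$C=\sup_{M,\nu}\frac{I(B;Y)}{M}.\tag{1}$$

Then $C\le\ln2$, and $M=1$ gives $C\ge C_0$.

We will need two lemmas. For use in Section IV, we state them for the *$u$-damped model*, where $u\in(0,1]$ is fixed. There, defectives are active with probability $u$ and pretenders with probability $pu$, independently across items and tests. The variable $B_j$ indicates an active defective in pool $j$. The original model has $u=1$.

**Lemma 4.** *In the $u$-damped model, uniformly over all deterministic matrices,*

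$$H(Y)-H(Y\mid T,B)\le(C+o(1))\,m.$$

*Proof:* Take two independent sequences of i.i.d. uniform items. Give each term its own activity variables. Realize $T$ by the first occurrences of the first $t$ distinct values of the first sequence. Realize $S$ in the same way from the second sequence, skipping values in $T$.

Now use instead the first $\mathrm{Poi}(t)$ and $\mathrm{Poi}(\rho t)$ terms, and call the resulting vectors $B^*,Y^*$. This is a Poisson block, with $\nu$ equal to $t$ times the law of a random column whose ones are kept with probability $u$. Hence $I(B^*;Y^*)\le Cm$.

The expected number of terms used by only one of the two experiments is $O(\sqrt t+t^2/n+|\tau-\rho t|)=o(t)$. If pool $j$ has size $qn$, symmetry among the items gives $\mathbb P[Y_j\ne Y_j^*]\le q\cdot o(t)$. This probability is also at most $2e^{-uqt}$, since each outcome is negative with probability at most $e^{-uqt}$. So it is $o(1)$ uniformly in $q$, and $H(Y\oplus Y^*)=o(m)$.

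Let $\Xi$ be all the randomness belonging to the first sequence, including its activities and its Poisson count. Then $H(Y)\le H(Y^*)+o(m)$, and

$$H(Y\mid T,B)\ge H(Y\mid\Xi)\ge H(Y^*\mid\Xi)-o(m)=H(Y^*\mid B^*)-o(m).\qquad∎$$

The second lemma adapts threshold decoding [16] to two kinds of items. Consider $k$ independent blocks of $M$ tests, with $M$ fixed. In each block the columns $X_i\in\{0,1\}^M$ are i.i.d., with a common law that may depend on $n$.

Declare each of $T$ and $S$ to be *sought*, *known* or *ignored*. Let $U$ be the union of the sought sets, and $W$ the union of the sought and known sets. For $D\subseteq U$, let $I_D=I(X_D;Y\mid X_{W\setminus D})$, computed for one block with $T,S$ fixed.

**Lemma 5.** *Fix $\eta>0$. Suppose that $k=O(tR)$, and that $kI_D\ge(1+\eta)|D|R$ whenever $D\subseteq U$ is one of $T$, $S$, $T\cup S$. Then a decoder that is given the known sets can, with probability $1-o(1)$, find candidates for the sought sets that have positive likelihood and contain only $o(t)$ items outside $T\cup S$.*

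*If no set is ignored, the mutual information between the sought sets and the outcomes, given $A$ and the known sets, is $(1+o(1))|U|R$.*

*Proof:* The function $I_D=H(X_D)-H(X_W\mid Y)+H(X_{W\setminus D}\mid Y)$ is submodular in $D$. It depends only on $|D\cap T|$ and $|D\cap S|$, so it is concave in each of them. The assumed inequality therefore extends to all $D\subseteq U$.

A candidate is a choice of the sought sets with the correct sizes, disjoint from each other and from the known sets. Write $\hat U,\hat W$ for its versions of $U,W$. For $D\subseteq\hat U$, put

$$\imath(D)=\sum_{\text{blocks}}\ln\frac{P(Y\mid X_{\hat W})}{P(Y\mid X_{\hat W\setminus D})}.$$

These probabilities are computed as if the candidate were correct, with all unlisted columns averaged out. Fix $\epsilon>0$. Accept a candidate if all numerators are positive and $\imath(D)\ge(1+\eta/2)|D|R$ whenever $|D|\ge\epsilon t$.

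For the true candidate, each summand $i$ satisfies $\mathbb Ee^{-i}\le1$ and $\mathbb Ee^{i}\le2^M$. Its mean exceeds the threshold per block by at least $\eta\epsilon tR/(2k)=\Omega(1)$. The hypothesis also forces $k=\Omega(tR)$. By Chernoff's bound, the truth is rejected with probability at most $2^{t+\tau}e^{-\Omega(tR)}\to0$.

Now take a candidate for which $D=\hat U\setminus(T\cup S)$ has size $d\ge\epsilon t$. The columns of $D$ are independent of the outcomes and of all other columns. By Markov's inequality, the candidate is accepted with probability at most $e^{-(1+\eta/2)dR}$. There are at most $\binom nd2^d3^{t+\tau}\le e^{dR+O(t)}$ such candidates, so with probability $1-o(1)$ none is accepted. Letting $\epsilon\to0$ slowly proves the first claim.

If no set is ignored, then $|\hat U\triangle U|=o(t)$. Describing this difference, and which members of $U$ are defective, costs $o(tR)$ nats. Fano's inequality gives the second claim. ∎

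*Proof of Thm. 1:* Majority recovery implies $I(T;Y\mid A)\ge(1-o(1))tR$, by Fano's inequality. Lemma 4 with $u=1$ then gives the converse.

For achievability, take a Poisson block that nearly attains (1), and discard any test with $a_j=0$. In each of $k$ blocks, give each item a nonempty column $E$ with probability $\nu(E)/t$, and the empty column otherwise. Let $T$ be sought and $S$ ignored. Then $I_T\to I(B;Y)$, so Lemma 5 applies with $k=\lceil(1+\eta/2)tR/I(B;Y)\rceil$.

A candidate of positive likelihood contains no item from a negative test. Since $p<1$, in each block a given pretender lies in a negative test with probability $\Omega(1/t)$. The expected number of pretenders in no negative test is thus $\tau e^{-\Omega(R)}=o(t)$. Hence $|\tilde T\triangle T|=o(t)$ in probability. For $M=1$ this is a Bernoulli design.

Finally, let $\ln t=o(\ln n)$, and impose the threshold on every nonempty $D$. With probability $1-o(1)$, every pretender now lies in a negative test. In one block, every value of $Z\in\{0,1\}^M$ has probability $\Omega(1)$, and so does the event that all columns of $T$ are empty. So for the true candidate $|i|=O(1)$, and

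$$\mathbb Ei^2=O\big(\mathbb E[i-1+e^{-i}]\big)=O(I_D).$$

By Bernstein's inequality, the truth is rejected with probability at most $\sum_{d\ge1}t^de^{-\Omega(dR)}\to0$. Some false candidate without pretenders is accepted with probability at most $\sum_{d\ge1}(nt)^de^{-(1+\eta/2)dR}\to0$. ∎

## III. Converse via a genie

To prove Theorem 2, we show that $I(B;Y)\le MC_0$ for every Poisson block. Dependence among the false positives increases $I(B;Y)$, while dependence among the signals of the defectives decreases it. Both come from the same $\nu$, and we show that the second effect is the larger one.

We first dispose of pools that are too small or too large.

**Lemma 6.** *We have $\alpha\ln^22\le C_0<\alpha\ln2$. If $x=a+b$ lies outside $[1/10,2]$, then $I_0(a)\le(2/e)C_0$.*

*Proof:* Put $F(y)=e^yh(e^{-y})$. Then $F(0)=0$, and $F'(y)=-e^y\ln(1-e^{-y})$ is strictly decreasing. Since $a=\alpha x$,

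$$I_0(a)=e^{-x}\big(F(x)-F(b)\big)=\alpha xe^{-x}\int_0^1F'\big(x(1-\alpha y)\big)\,dy.\tag{2}$$

Hence $-\alpha x\ln(1-e^{-x})\le I_0(a)<\alpha h(e^{-x})$. This gives both bounds on $C_0$, the lower one at $x=\ln2$. For $x<1/10$, we have $h(e^{-x})<0.32<(2/e)\ln^22$. For $x>2$, the right side of (2) is at most $2/e$ times its value at $x=1$. ∎

Suppose that $L\sim\mathrm{Poi}(\lambda/s)$, and that a binary $Y$ has $\mathbb P[Y=0\mid L]=e^{-\lambda'}(1-s)^L$. Bounding relative entropy by $\chi^2$-divergence gives

$$I(L;Y)\le\frac{e^{s\lambda}-1}{e^{\lambda+\lambda'}-1}\le s.\tag{3}$$

Call a discrete variable $V$ a *chain observation* of a count $N$ if its law given $N=k$ is $P_0K^k$, for some law $P_0$ and Markov kernel $K$. The key lemma says that such an observation cannot predict a Poisson count unless it also predicts whether the count is zero.

**Lemma 7.** *Let $V$ be a chain observation of $N\sim\mathrm{Poi}(a)$, where $a>0$.*

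*(a) If $a\le4$, then $I(N;V)\lesssim v(N\mid V)/a$.*

*(b) If $a\le2$, then $v(N\mid V)\lesssim\operatorname{Var}\mathbb P[N=0\mid V]$.*

*Proof:* Let $P_k=P_0K^k$, $\omega_k=e^{-a}a^k/k!$ and $\theta=a/(1+a)$. Put

$$P=\sum_k\omega_kP_k,\qquad Q=\sum_k(1-\theta)\theta^kP_k,\qquad\mu=P_1-P_0.$$

Since $\omega_k/((1-\theta)\theta^k)=e^{-a}(1+a)^{k+1}/k!$, we have the pointwise bound

$$\sum_k\omega_k\big(1+(k-a)^2\big)P_k\lesssim Q.\tag{4}$$

For signed measures $\sigma$ on the support of $Q$, use the norm $\|\sigma\|^2=\sum\sigma^2/Q$. Cauchy–Schwarz gives $\sum(\sigma K)^2/(QK)\le\|\sigma\|^2$, and $Q\ge\theta\,QK$. So $K$ has operator norm at most $\theta^{-1/2}$, and $\Phi=a(K-\mathrm{Id})$ satisfies

$$\|\Phi\|\le a+\sqrt{a(1+a)}\le2a+\tfrac12.$$

Let $\varphi(z)=(e^z-1)/z$. From $P=P_0e^\Phi$ we obtain

$$\xi:=\sum_k\omega_k(k-a)P_k=a(PK-P)=a\mu e^{\Phi},\qquad P-P_0=a\mu\,\varphi(\Phi).\tag{5}$$

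By Bayes' rule,

$$v(N\mid V)=\sum\frac{\xi^2}{P},\qquad\operatorname{Var}\mathbb P[N=0\mid V]=e^{-2a}\sum\frac{(P-P_0)^2}{P}.$$

The operator $e^{-\Phi}$ has bounded norm. If $a\le2$, so does $\varphi(\Phi)^{-1}$, because the power series of $1/\varphi$ has radius $2\pi>4.5$. Since $P\lesssim Q$ by (4), we conclude that

$$a^2\|\mu\|^2\lesssim v(N\mid V),\qquad\text{and}\qquad a^2\|\mu\|^2\lesssim\operatorname{Var}\mathbb P[N=0\mid V]\ \text{ if }a\le2.\tag{6}$$

In the other direction, $\|P_k-P_0\|\le k\theta^{-(k-1)/2}\|\mu\|$. Both $Q-P_0=\sum_{k\ge0}\theta^{k+1}\mu K^k$ and $P-P_0$ have norm $\lesssim a\|\mu\|$. As $\omega_k\theta^{-(k-1)}\le a(1+a)^{k-1}/k!$,

$$I(N;V)\le\sum_k\omega_kD(P_k\|Q)\le\sum_k\omega_k\|P_k-Q\|^2\lesssim a\|\mu\|^2.$$

Together with (6), this proves (a).

For (b), Cauchy–Schwarz and (4) give $\xi^2/P\le\sum_k\omega_k(k-a)^2P_k\lesssim Q$ pointwise. Use this bound where $P<Q/2$, and use $\xi^2/P\le2\xi^2/Q$ elsewhere. Then

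$$v(N\mid V)\lesssim\|\xi\|^2+Q\{P<Q/2\}\le\|\xi\|^2+4\|P-Q\|^2\lesssim a^2\|\mu\|^2.$$

Now apply (6). ∎

Chain observations arise as follows. Let $V$ be generated from a marked Poisson process, and suppose that the effect of adding a point can be simulated from $V$ and that point alone. Then $V$ is a chain observation of the number of points in any fixed set. Indeed, given their number, those points are i.i.d. and independent of the others, and $K$ adds one of them.

For a process of intensity $r\nu$, let $N^r_j$ count the points containing $j$. The *thinned counts* $O^{r,s}_j\sim\mathrm{Bin}(N^r_j,s)$ keep each incidence between a point and a test independently with probability $s$. We regard these choices as marks. If $V$ is of the kind just described and does not use the thinning at test $j$, then $\mathbb E[O_j^{r,s}\mid V]=s\,\mathbb E[N_j^r\mid V]$. Lemma 7(a) therefore gives

$$I(O^{r,s}_j;V)\lesssim\frac{s}{ra_j}\,v(N^r_j\mid V)\qquad\text{if }0<sra_j\le4.\tag{7}$$

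We also use a form of the Csiszár sum identity [8]. For vectors $G,O$ of the same length and of finite entropy,

$$\mathrm{TC}(G)-\mathrm{TC}(O)=\sum_j\big[I(G_j;V_j)-I(O_j;V_j)\big],\qquad V_j=(O_{<j},G_{>j}).\tag{8}$$

It holds because $\sum_j[H(G_j,V_j)-H(O_j,V_j)]$ telescopes to $H(G)-H(O)$.

*Proof of Thm. 2:* The hypothesis gives $p^3\le\kappa^{-2}$. So $p/\rho$ and $p/\alpha=p+p^2\rho$ are as small as we wish when $\kappa$ is large.

Fix a Poisson block, and put $b_j=p\rho a_j$. Call test $j$ *good* if $a_j+b_j\in[1/10,2]$, and *bad* otherwise. A good test has $\alpha/10\le a_j\le2$ and $b_j\le2$. List the good tests first. The genie $G$ and all thinned counts below are indexed by the good tests only.

*Step 1: the genie.* Let $O'$ be the counts of $\mathcal S$ thinned with probability $2p$, and put $z_j=2^{-O'_j}$. Let $\Gamma_j\in\{\pm1\}$ be independent uniform signs. For good $j$, generate $Z_j$ by

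$$\mathbb P[Z_j=1\mid O'_j,\Gamma_j]=(1-z_j)(1+\Gamma_jz_j).$$

This gives $Z$ the correct conditional law, since $\mathbb E[z_j\mid L_j]=(1-p)^{L_j}$. As $O'_j\sim\mathrm{Poi}(2b_j)$,

$$\delta_j:=\mathbb E[\Gamma_j\mid Z_j=1]=\frac{e^{-b_j}-e^{-3b_j/2}}{1-e^{-b_j}}=\frac{e^{-b_j}}{1+e^{-b_j/2}}\ge\frac1{2e^2}.$$

Let $G_j=\Gamma_j$ if $B_j=0$. If $B_j=1$, let $G_j$ be a fresh sign with mean $\delta_j$. This construction has three properties.

- Given $\mathcal T$, the $G_j$ are independent, with means $\delta_jB_j$.
- The pair $(G,B)$ is independent of $(\mathcal S,O')$.
- Given $Y_j=1$, the mean of $G_j$ is $\delta_j$ for both values of $B_j$. Hence $I(B_j;Y_j,G_j)=I_0(a_j)$.

Now

$$I(B;Y)\le H(G)-H(G\mid B)+H(Y\mid G)-H(Y\mid G,B).$$

The first two terms equal $\sum_jI(B_j;G_j)-\mathrm{TC}(G)$. The third is at most $\sum_{\rm good}H(Y_j\mid G_j)+\sum_{\rm bad}H(Y_j)$. Expand the fourth by the chain rule. For good $j$, conditioning further on $O'_{<j}$ gives

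$$H(Y_j\mid Y_{<j},G,B)\ge H(Y_j\mid O'_{<j},G_j,B_j)\ge H(Y_j\mid G_j,B_j)-I(O'_j;O'_{<j}).$$

For bad $j$, conditioning further on $L_j$ and using (3) gives the lower bound $H(Y_j\mid B_j)-p$. By Lemma 6, a bad test has $I_0(a_j)+p\le C_0$ once $p/\alpha$ is small. Altogether,

$$I(B;Y)\le MC_0+\mathrm{TC}(O')-\mathrm{TC}(G).$$

It remains to prove that $\mathrm{TC}(O')\le\mathrm{TC}(G)$.

*Step 2: a lower bound on $\mathrm{TC}(G)$.* Let $s=s_0\alpha$, where $s_0\le1/2$ is a small absolute constant. Let $O$ be the counts of $\mathcal T$ thinned with probability $s$. Put

$$v_j=v(N_j\mid O_{<j}),\qquad v_j^*=v(N_j\mid O_{>j}).$$

The effect of adding a point $E$ on $V_j=(O_{<j},G_{>j})$ can be simulated. For $i\in E$ with $i<j$, add its thinning mark to $O_i$. For $i\in E$ with $i>j$, redraw $G_i$ with mean $\delta_i$. So Lemma 7 applies. By Pinsker's inequality and Lemma 7(b),

$$I(G_j;V_j)\ge\tfrac12\delta_j^2\operatorname{Var}\mathbb P[N_j=0\mid V_j]\gtrsim v(N_j\mid V_j).$$

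By (7) and $a_j\ge\alpha/10$, we have $I(O_j;V_j)\lesssim s_0\,v(N_j\mid V_j)$. Fix $s_0$ small enough that $I(O_j;V_j)\le\frac12I(G_j;V_j)$. Then (8) yields $\mathrm{TC}(G)\gtrsim\sum_jv(N_j\mid V_j)\ge\sum_jv_j$. The same argument works with the good tests in reverse order, so

$$\sum_j(v_j+v_j^*)\lesssim\mathrm{TC}(G).\tag{9}$$

*Step 3: larger populations.* Let $r\ge1$ and $s'\le s$, with $s'ra_j\le4$ for every good $j$. We claim that

$$\mathrm{TC}(O^{r,s'})\lesssim(s'/\alpha)\,\mathrm{TC}(G).\tag{10}$$

Put $w_j(r)=v(N^r_j\mid O^{r,s'}_{<j})$. This quantity behaves like the scaled Fisher information of [10]. Further thinning can only reduce it, so $w_j(1)\le v_j$. For integer $r$, the process is a sum of $r$ independent copies of intensity $\nu$. Observing their thinned counts separately shows that $w_j(r)\le rw_j(1)$.

Next, (5) gives $w_j(r)=(ra_j)^2\chi^2(PK\|P)$, where $P$ is the law of $O^{r,s'}_{<j}$ and $K$ is a convolution that does not depend on $r$. Increasing $r$ convolves $P$ and $PK$ with the same law. Hence $w_j(r)/r^2$ is nonincreasing, and for every real $r\ge1$,

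$$w_j(r)\le(r/\lfloor r\rfloor)^2\,w_j(\lfloor r\rfloor)\le2rv_j.$$

By (7), $I(O^{r,s'}_j;O^{r,s'}_{<j})\lesssim(s'/\alpha)v_j$. Summing and using (9) proves (10).

If $\rho\ge1$, take $r=\rho$ and $s'=2p$. Then $\mathrm{TC}(O')\lesssim(p/\alpha)\mathrm{TC}(G)$, which finishes this case.

*Step 4: the case $\rho<1$.* We view the pretenders as the difference between $\mathcal T+\mathcal S$ and $\mathcal T$, both of which we already control. Here $\alpha\ge1/2$, so $s\ge s_0/2$ and $a_j\ge1/20$.

Let $O^+$ be $O$ plus a fresh $s$-thinning of the counts of $\mathcal S$. It has the law of $O^{1+\rho,s}$, so $\mathrm{TC}(O^+)\lesssim\mathrm{TC}(G)$ by (10). Redefine $V_j=(O'_{<j},O^+_{>j})$, and put $y_j=v(L_j\mid V_j)$.

This $V_j$ is a sum of contributions from the marked points of $\mathcal T+\mathcal S$, so it is a chain observation of both $O'_j$ and $O^+_j$. The mean of $O^+_j$ is at most 2. Pinsker's inequality and Lemma 7(b) give

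$$I(O^+_j;V_j)\ge2\operatorname{Var}\mathbb P[O^+_j=0\mid V_j]\gtrsim v(O^+_j\mid V_j)=s^2\,v(N_j+L_j\mid V_j).$$

Also $v(N_j\mid V_j)\le v_j^*$, because $V_j$ is a function of $O_{>j}$ and of variables independent of $(\mathcal T,O)$. Therefore

$$y_j\le2v(N_j+L_j\mid V_j)+2v(N_j\mid V_j)\lesssim I(O^+_j;V_j)+v_j^*.$$

Apply (8) to $O^+$ and $O'$, and note that (7) gives $I(O'_j;V_j)\lesssim(p/\rho)y_j$. With (9), we obtain

$$\sum_jy_j\lesssim\mathrm{TC}(O^+)+\sum_jI(O'_j;V_j)+\sum_jv_j^*\lesssim\mathrm{TC}(G)+\frac p\rho\sum_jy_j.$$

Since $p/\rho$ is small, $\sum_jy_j\lesssim\mathrm{TC}(G)$. Finally,

$$\mathrm{TC}(O')\le\sum_jI(O'_j;V_j)\lesssim(p/\rho)\,\mathrm{TC}(G).$$

So $\mathrm{TC}(O')\le\mathrm{TC}(G)$ for large $\kappa$, as required. ∎

## IV. Improvement via superposition

The first claim of Theorem 3 is a many-item counterpart of the random coding converse in [4]. The improvements follow the rate splitting idea of Han and Kobayashi [9]. Within a block, each item chooses a column of a shared random matrix and keeps each of its ones with probability $u$. Describing the noise then costs only the pretenders' shared columns and their activity, while the deletions carry extra information about the defectives. Lemma 4 and Theorem 1 turn this into a design for the original, undamped model.

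*Proof of Thm. 3:* *Bernoulli designs.* Suppose that a design of density $q$ achieves majority recovery. Pass to a subsequence on which $tR/m\to r$ and $qt\to a\in[0,\infty]$. If $a$ is 0 or $\infty$, then $H(Y_j)\to0$, so $r=0$.

Otherwise let $g(m)=I(S;Y\mid T,A)$. The pairs consisting of a row and its outcome are i.i.d. given $(T,S)$. So $g$ is concave and nondecreasing, with $g(0)=0$. Put $J=I(L;Y\mid N)=I_1(a)-I_0(a)>0$. Lemma 5, with $S$ sought and $T$ known, gives $g(\lceil(1+\epsilon)\tau R/J\rceil)\sim\tau R$ for each $\epsilon>0$. Hence $g(m)\ge(1-o(1))\min(\tau R,mJ)$.

Since $I(T;Y\mid A)=I(T,S;Y\mid A)-g(m)$, Fano's inequality yields

$$r\le I_1(a)-\min(\rho r,J).$$

Thus $r\le I_1(a)/(1+\rho)$ or $r\le I_0(a)$. This proves the first claim.

*A lower bound on $C$.* Take a Bernoulli design of density $a'/t$ in the $u$-damped model, with $tR/m\to r$. One pool now has limiting counts $N\sim\mathrm{Poi}(a')$ and $L\sim\mathrm{Poi}(\rho a')$, with

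$$\mathbb P[B=0\mid N]=(1-u)^N,\qquad\mathbb P[Z=0\mid L]=(1-pu)^L.$$

For this pool put $H_1=H(Y\mid N,L)$ and $H_2=H(Y\mid B,L)$, so that $\Lambda:=H_1-H_2=I(B;Y\mid N,L)$. For the whole design,

$$
\begin{aligned}
H(Y\mid A)&=I(T,S;Y\mid A)+m(H_1+o(1)),\\
H(Y\mid T,B,A)&\le H(S\mid T)+m(H_2+o(1)).
\end{aligned}
$$

Since $H(S\mid T)\sim\tau R$, averaging Lemma 4 over $A$ gives

$$C\ge\liminf\frac{I(T,S;Y\mid A)}m-\rho r+\Lambda.\tag{11}$$

*Case (a).* Let $a$ maximize $I_1$, and take $a'=a$. We first show that at $u=1$,

$$I(L;Y\mid N)>\rho C_1\qquad\text{and}\qquad I(N;Y\mid L)>C_1.\tag{12}$$

The first inequality holds because $I(L;Y\mid N)\ge(1+\rho)C_1-C_0$.

For the second, put $w(L)=e^{-a}(1-p)^L$. Apply the first equality in (2) with $b$ replaced by $-L\ln(1-p)$. Concavity of $F$ gives

$$I(N;Y\mid L)\ge-a\,\mathbb E\ln(1-w(L)).$$

We bound $I(L;Y)$ by a case of the Poisson logarithmic Sobolev inequality [19], which we prove directly. Split $L$ into $k$ i.i.d. Poisson parts, and let $L'=L-L_1$. Independence, and then convexity of the binary divergence $d$ in its first argument, give

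$$
\begin{aligned}
I(L;Y)\le kI(L_1;Y\mid L')&\le k\,\mathbb E\,d\big(w(L)\,\|\,w(L')\big)\\
&\le-k\,\mathbb E\big[1-(1-p)^{L_1}\big]\,\mathbb E\ln(1-w(L')).
\end{aligned}
$$

Letting $k\to\infty$ yields $I(L;Y)\le p\rho\,I(N;Y\mid L)$. Hence $I(N;Y\mid L)\ge I_1(a)/(1+p\rho)>C_1$, which proves (12).

Now let $u<1$ be close to 1. By (12) and continuity, Lemma 5 applies with both sets sought, for every $0<r<I(N,L;Y)/(1+\rho)$. It gives $I(T,S;Y\mid A)/m\to(1+\rho)r$. So (11) yields

$$C\ge\frac{I(N,L;Y)}{1+\rho}+\Lambda=\frac{I(B,L;Y)+\rho\Lambda}{1+\rho}.$$

As $u\to1$, we have

$$I(B,L;Y)=h(e^{-u(a+b)})-e^{-ua}\,\mathbb E\,h((1-pu)^L)=I_1(a)+O(1-u).$$

However, $\Lambda\ge\mathbb P[N=1,L=0]\,h(u)$, and $h(u)/(1-u)\to\infty$. Therefore $C>C_1$.

It remains to check that this case covers $p$ near 1. As $p\to1$, we have $C_1\to\ln2/(1+\rho)$. Lemma 6 also holds at $p=1$, and it confines the maximizer of $I_0$ to a compact interval. So $C_0$ is continuous at $p=1$, and its value there is less than $\ln2/(1+\rho)$.

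*Case (b).* By case (a), it suffices to prove $C>C_0$. Let $a$ maximize $I_0$, and let $b=p\rho a$. Since $\rho<1$, Lemma 6 gives $a\in[1/20,2]$. In particular, $b\le2/\kappa$.

Take $u=p$ and $a'=a/p$. Then $\mathbb P[B=0]=e^{-a}$ and $\mathbb P[Z=0]=e^{-b}$, so $I(B;Y)=C_0$. Lemma 5, with $T$ sought and $S$ known, gives $I(T,S;Y\mid A)\ge(1-o(1))tR$ for every $0<r<I(N;Y\mid L)$. By (11),

$$
\begin{aligned}
C&\ge I(B;Y\mid L)-\rho I(N;Y\mid L)\\
&=C_0+e^{-a}I(L;Z)-I(L;Y)-\rho I(N;Y\mid L).
\end{aligned}
$$

By (3), $I(L;Y)\lesssim b$ and $\rho I(N;Y\mid L)\le\rho I(N;B)\le\rho p\lesssim b$.

Given $L$, the variable $Z$ is a function of $L$ independent bits of bias $p^2$, and $\mathbb EL=b/p^2$. Hence, with an absolute implied constant,

$$I(L;Z)\ge h(e^{-b})-\frac b{p^2}h(p^2)\ge b\ln\frac{p^2}b-O(b).$$

Finally, $p^2/b=p/(\rho a)\ge\kappa/2$. So $C\ge C_0+b\big(e^{-2}\ln(\kappa/2)-O(1)\big)$, which exceeds $C_0$ for large $\kappa$. ∎
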